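\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sQ}{\mathbb{Q}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\hth}{\hat\theta}
\newcommand{\refer}{\mathrm{ref}}
\DeclareMathOperator{\vol}{vol}

\title{Beyond the $\pi^2/6$ Pathway:\\ The Optimal Risk of Retraining on Synthetic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When generative models are retrained on their own output, standard estimators pick up one error term per generation. \citet{dey} showed that after $G$ generations the risk is multiplied by $G$ if old data are \textit{discarded}, and by at most $\pi^2/6$ if they are kept and \textit{augmented}. We ask how small the risk can be made by \textit{any} learning rule that is not told which data are real. In every smooth parametric model, we prove that the large-sample excess risk is at least the largest of the per-generation error terms, and that this bound is attained as the dimension $d$ grows. Optimal retraining thus replaces the \textit{sum} of the errors by their \textit{maximum}. Under \textit{augment}, the optimal factor in high dimension is $5/4$, and $\pi^2/6$ is not optimal in any dimension. Under \textit{discard}, the optimal factor tends to $2$ as long as $\log G=o(d)$, and has order $1+(\log G)/d$ for all $d$ and $G$. We also give a finite-sample result that needs no smoothness. In every totally bounded model, for metric or quadratic loss, an \textit{augment} workflow can stay arbitrarily close to twice the real-data risk of any given estimator, at every parameter and every generation. This factor $2$ is best possible.
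\end{abstract}

\section{Introduction}

Each generative model leaves samples on the web, and the next model is trained on them. The resulting loss of quality is known as \textit{model collapse} \citep{shumailov,alemohammad}. Its theory has centered on two ways of handling the data. Under \textit{discard}, a model sees only the output of its predecessor. Under \textit{augment}, it sees the real data mixed with all the synthetic data produced so far. \citet{gerstgrasser} found that \textit{augment} multiplies the risk of least squares by at most $\pi^2/6$. \citet{dey} extended this to asymptotically linear estimators in generalized linear models. With equal batch sizes, the risk at generation $G$, relative to the risk on the real data, is
\[
1+\frac14+\frac19+\cdots+\frac1{G^2}\quad(\textit{augment}),
\qquad\qquad
\underbrace{1+1+\cdots+1}_{G}\quad(\textit{discard}).
\]

These formulas describe one family of estimators. Dey and Donoho also asked for a theory of all possible ways of mitigating collapse, and for advice on which to use. A learner who knows which points are real can ignore the rest, so the substantive case is a \textit{blind} learner, who receives an unordered corpus with no record of where each point came from.

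\paragraph{Question 1:} \textit{What is the smallest risk a blind learner can have at generation $G$? Are the factors $\pi^2/6$ and $G$ forced by the problem, or by the choice of estimator?}

\medskip
The generative models in actual use are also far from regular parametric families, and outside such families maximum likelihood can collapse even under \textit{augment} \citep{barzilai}.

\paragraph{Question 2:} \textit{Without any smoothness, does keeping the data always allow a blind learner to lose only a constant factor? If so, what is the constant?}

\medskip
We answer both questions. For equal batch sizes, the risk factors are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Setting & Refitting the MLE & Best blind rule\\
\hline
Smooth, \textit{augment}, $d\to\infty$, all $G\ge2$ & up to $\pi^2/6$ & $5/4$\\
Smooth, \textit{discard}, $d\to\infty$, $2\le G\le e^{o(d)}$ & $G$ & $2$\\
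Smooth, \textit{discard}, all $d$ and $G$ & $G$ & $\asymp 1+(\log G)/d$\\
No smoothness, \textit{augment}, worst case & unbounded & $2$\\
\hline
\end{tabular}
\end{center}

\section{Related works and our contributions}

\subsection{Prior works}

Most of the literature fixes an estimator and follows it through the generations. For \textit{augment}, \citet{barzilai} prove finite-sample bounds for likelihood training in smooth models when the batch size is polylogarithmic in $G$, and they construct irregular models in which it collapses. \citet{wu} treat systems of interacting models. \citet{turgeman} study Gaussian mean and covariance estimation; among other things, they show that the variance of the pooled mean at most doubles for any batch sizes. For \textit{discard}, \citet{suresh} compute rates of collapse, and \citet{xu} study how fast the batches must grow to prevent it.

The works closest to our questions study optimality when fresh real data keep arriving. \citet{he} optimize the relative weight of real and synthetic data. \citet{amin} show that weighting generations unequally can beat pooling. \citet{kanabar,kanabar2} give minimax bounds for discrete distributions, tight up to constants in most regimes. In these works the learner knows which batch each point belongs to. In the setting of \citet{dey}, that knowledge identifies the real data and removes the difficulty. We know of no earlier result that determines the cost of losing it.

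We borrow several ideas. The passage to a Gaussian experiment by contiguity is the method of \citet{dey}. That rounding can beat linear rules when one decision maker signals to the next was discovered by \citet{witsenhausen}; vector quantization and information-theoretic lower bounds for his problem appear in \citet{grover}. Our codebook is a variant of the usual random lattice ensembles \citep{loeliger}, and its error exponent is that of \citet{poltyrev}. The logarithmic role of the length of a chain of noisy channels is known from \citet{niesen}, and \citet{chazelle} study training lengths that sustain iterated learning. A periodic force is known to slow diffusion \citep{lifson}. Finally, our answer to Question 2 uses the coherence of Bayesian prediction that underlies predictive resampling \citep{fong}, and the familiar factor $2$ in the Bayes risk of a posterior draw \citep{haussler}.

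\subsection{Our contributions}

Theorem \ref{thm:main} is a local asymptotic minimax theorem for iterative retraining. Its lower bound holds in every smooth model and covers nonlinear, biased and randomized rules, including rules that cooperate across generations. Its upper bound matches as the dimension grows, for arbitrary batch proportions. Theorems \ref{thm:aug} and \ref{thm:dis} treat long horizons under \textit{augment} and \textit{discard}. Theorem \ref{thm:two} removes smoothness and asymptotics and identifies the sharp universal constant. The appendices contain complete proofs.

\section{Background}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm on $\R^d$, $\gB(r)$ for the centered ball of radius $r$, and $\varphi_b$ for the density of $\gN(0,bI_d)$. For a random vector $Y$, $\|Y\|_p=(\E|Y|^p)^{1/p}$. The vectors $W_1,W_2,\dots$ are independent $\gN(0,I_d)$.

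\subsection{Preliminaries}

\paragraph{Blind workflows.} Let $\{P_\theta:\theta\in\Theta\}$ be a statistical model, and fix batch sizes $n_1=n,n_2,n_3,\dots$. The real batch $\gD_1$ consists of $n$ independent draws from $P_\theta$. At each generation $g\ge1$:
\begin{enumerate}
\item The corpus is $\gZ_g=\gD_1\cup\dots\cup\gD_g$ (\textit{augment}) or $\gZ_g=\gD_g$ (\textit{discard}), with multiplicities.
\item The learner computes $\hth_g=A_g(\gZ_g,\xi)\in\Theta$.
\item The batch $\gD_{g+1}$ consists of $n_{g+1}$ fresh independent draws from $P_{\hth_g}$.
\end{enumerate}
Here $\xi$ is a random seed, drawn once before any data exist and available to all generations. The workflow is \textit{blind} if each measurable map $A_g$ is invariant under permutations of the corpus. The learner is not handed the previous model, which it could otherwise copy. The \textit{augment} and \textit{discard} workflows of \citet{dey} are blind. Regression is included by letting a data point be a feature--response pair with a known feature distribution.

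\subsection{Assumptions}

The following assumptions are used everywhere except in Theorem \ref{thm:two}. Let $\theta_0$ be an interior point of $\Theta\subset\R^d$.

\paragraph{Assumption 1.} The model has jointly measurable densities and is differentiable in quadratic mean at $\theta_0$, with score $s$ and nonsingular Fisher information $\gI$.

\paragraph{Assumption 2.} There is a permutation-invariant estimator $\tilde\theta$ such that, for $N$ independent draws $z_i$ from $P_{\theta_0}$,
$\sqrt N(\tilde\theta-\theta_0)=N^{-1/2}\sum_i\gI^{-1}s(z_i)+o_p(1)$.

\paragraph{Assumption 3.} For each $g$, $n_g/n\to b_g\in(0,\infty)$ as $n\to\infty$. In particular $b_1=1$.

\paragraph{Comments on assumptions.} Assumption 1 is the usual minimal condition for local asymptotic normality. It requires no exponential family structure. Assumption 2 says that an efficient estimator, such as the MLE, is available; only the upper bounds use it. \textit{Equal batches} means that every $b_g$ equals $1$.

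\section{Statistical efficiency of a workflow}

Following H\'ajek and Le Cam, we judge a sequence of workflows by its worst risk near $\theta_0$. With $\theta_n=\theta_0+h/\sqrt n$ as the real parameter, put
\begin{equation}\label{eq:risk}
R_g=\sup_{h\in\R^d}\ \sup_{\tau>0}\ \limsup_{n\to\infty}\ \E_{\theta_n}\min\Big\{\tau,\ \frac nd(\hth_g-\theta_n)^\top\gI(\hth_g-\theta_n)\Big\}.
\end{equation}
An efficient estimator on the real data has $R_1=1$, so $1/R_g$ is the asymptotic relative efficiency at generation $g$. The \textit{optimal risk} is
\[
R_G^*=\inf\{R_G:\ \text{blind workflows with }R_1,\dots,R_{G-1}<\infty\}.
\]
The side condition asks only that the earlier models converge at the usual rate, with any finite constant. It excludes an early learner that deliberately produces recognizably wrong data.

Let $m_g$ be the relative size of the corpus: $m_g=b_1+\dots+b_g$ under \textit{augment} and $m_g=b_g$ under \textit{discard}. The sampling noise of batch $g$ enters the corpus average with variance
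\[
v_g=b_g/m_g^2 .
\]
Refitting $\tilde\theta$ at every generation gives
\begin{equation}\label{eq:sum}
R_G=1+\sum_{g=2}^G v_g
\end{equation}
(see Lemma \ref{lem:transfer}). For equal batches $v_g$ is $1/g^2$ or $1$, and these are the formulas of \citet{dey}.

\section{Main results}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Make Assumptions 1--3 and let $G\ge2$. Under either \textit{augment} or \textit{discard}:
\begin{enumerate}
\item[(a)] In every dimension, $\displaystyle R_G^*\ge1+\max_{2\le g\le G}v_g$.
\item[(b)] Conversely, $\displaystyle R_G^*\le1+\max_{2\le g\le G}v_g+\eta_d$, where $\eta_d$ depends only on $d$ and $v_2,\dots,v_G$, and $\eta_d\to0$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
\begin{enumerate}
\item Of the synthetic error terms in (\ref{eq:sum}), the largest is unavoidable. In high dimension all the others can be removed.
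\item The lower bound holds even for rules that know $\theta_0$. The rules in our upper bounds post-process $\tilde\theta$ and use $\theta_0$ only through the matrix $\gI$ that defines the loss.
\item The rule in (b) is designed for one target generation $G$. For equal batches under \textit{augment}, the next theorem gives one rule for all $G\ge2$.
\end{enumerate}

\subsection{Implication for the \textit{augment} workflow}

With equal batches, Theorem \ref{thm:main} gives $R_G^*\ge5/4$ for all $G\ge2$. The efficiency of a blind learner is therefore capped at $80\%$, compared with the $6/\pi^2\approx61\%$ that refitting retains.

\begin{theorem}\label{thm:aug}
Make Assumptions 1--3 with equal batches, under \textit{augment}. There is a sequence $\eta_d\to0$, not depending on the model, for which the following hold.
\begin{enumerate}
\item[(a)] Some blind workflow has $R_1\le2+\eta_d$ and $\sup_{G\ge2}R_G\le5/4+\eta_d$.
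\item[(b)] Some blind workflow has $\sup_{G\ge1}R_G\le4/3+\eta_d$.
\item[(c)] In every dimension $d\ge1$, some blind workflow has $\sup_{G\ge1}R_G<\pi^2/6$.
\end{enumerate}
\end{theorem}

In (b), every generation rounds $\tilde\theta$ to the nearest point of a fixed codebook. In (a), the first generation instead reflects $\tilde\theta$ through its nearest codeword.

\subsection{Implication for the \textit{discard} workflow}

With equal batches and fixed $G\ge2$, Theorem \ref{thm:main} gives $R_G^*\to2$ as $d\to\infty$. Collapse under \textit{discard} is still inevitable, but its time scale is exponential in $d$. For $D\ge1$ let
\[
\Lambda(D)=\tfrac12(D-1-\log D).
\]

\begin{theorem}\label{thm:dis}
Make Assumptions 1--3 with equal batches, under \textit{discard}, and let $G\ge2$.
\begin{enumerate}
\item[(a)] There are absolute constants $c,C>0$ such that, for all $d$ and $G$,
\[
c\Big(1+\frac{\log G}{d}\Big)\le R_G^*\le C\Big(1+\frac{\log G}{d}\Big).
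\]
\item[(b)] If $d\to\infty$ and $(\log G)/d\to\Lambda(D_0)$ for some $D_0\in[1,2)$, then $R_G^*\to1+D_0$.
\end{enumerate}
\end{theorem}

For optimal learners in high dimension, keeping the old data therefore improves the risk by the factor $8/5$ over any subexponential horizon. Beyond such horizons the advantage grows, and it is unbounded.

\subsection{Beyond smooth models}

Now let $\Theta$ be any set. Call a loss $\ell$ \textit{metric} if it is a pseudometric on $\Theta$, and \textit{quadratic} if $\ell(\theta,\theta')=\|\psi(\theta)-\psi(\theta')\|^2$ for a map $\psi$ into a Hilbert space. Total variation and Wasserstein distances are metric. Mean squared error and squared Hellinger distance are quadratic. Call the problem \textit{totally bounded} if, for every $\delta>0$, $\Theta$ splits into finitely many cells within which both $\ell(\theta,\theta')\le\delta$ and $\mathrm{TV}(P_\theta,P_{\theta'})\le\delta$.

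\begin{theorem}\label{thm:two}
Consider \textit{augment} at a fixed sample size.
\begin{enumerate}
\item[(a)] Take a totally bounded problem with metric or quadratic loss. Let $r(\theta)$ be the risk of any estimator based on the $n$ real points; for quadratic loss it may take any value in the Hilbert space. For every $\varepsilon>0$ there is a blind workflow such that, for all batch sizes,
\[
\E_\theta\,\ell(\theta,\hth_G)\le2r(\theta)+\varepsilon\qquad\text{for all }\theta\in\Theta\text{ and all }G\ge1 .
\]
\item[(b)] For every $\varepsilon\in(0,1)$ there are a finite model, a loss that is both metric and quadratic, a sample size $n$, and a $\Theta$-valued estimator with $\max_\theta r(\theta)\le1+\varepsilon$, such that every blind workflow with $n_2=n$ satisfies
\[
\max_\theta\E_\theta\,\ell(\theta,\hth_1)\ge2-\varepsilon
\qquad\text{or}\qquad
\max_\theta\E_\theta\,\ell(\theta,\hth_2)\ge1/\varepsilon .
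\]
\end{enumerate}
\end{theorem}

\section{Examples}

\subsection{Linear and logistic models}

Gaussian linear regression and logistic regression satisfy Assumptions 1 and 2 when the features have a finite nonsingular second moment matrix. Theorems \ref{thm:main}--\ref{thm:dis} give the same constants for both.

In the model $\gN(\theta,I_d)$, the rescaled corpus mean follows the Gaussian recursion (\ref{eq:gauss}) below exactly. The upper bounds of these theorems then hold at every $n$, for all $\theta\in\R^d$, with no truncation of the loss. In particular, Theorem \ref{thm:aug} holds there for fixed $n$ over infinitely many generations.

\subsection{Nonparametric and neural models}

Every class of distributions with finite Hellinger covering numbers is totally bounded for squared Hellinger loss and for total variation loss. Examples are H\"older balls of densities on a cube, and any fixed generative architecture with finite-precision weights. Theorem \ref{thm:two}(a) preserves the minimax risk of such a class, up to the factor $2$, at all generations. Since the bound holds at each $\theta$, it also preserves any adaptation of the reference estimator to smoothness or sparsity.

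In general the rule must differ from the reference estimator. Refitting $\alpha$ times the sample mean, with fixed $\alpha\in(0,1)$ and equal batches, multiplies the expected corpus mean by $(g+\alpha)/(g+1)$ at step $g$. The expected estimate then tends to zero whatever the truth.

\section{On the proof of Theorem \ref{thm:main}}\label{sec:idea}

\paragraph{The Gaussian recursion.} In local coordinates, a rule that post-processes $\tilde\theta$ becomes
\begin{equation}\label{eq:gauss}
\Delta_g=b_gU_{g-1}+\sqrt{b_g}\,W_g,\qquad X_g=S_g/m_g,\qquad U_g=f_g(X_g,\xi),\qquad U_0=h .
\end{equation}
Here $\Delta_g$ is the score of batch $g$, $S_g$ is the sum of the $\Delta_j$ over the batches in $\gZ_g$, and $U_g$ is the released model. Refitting means $U_g=X_g$. It makes $U_g$ a random walk with steps $\sqrt{v_g}W_g$.

\paragraph{Why the errors need not add.} Cover $\R^d$ by a codebook whose rounding error is $D$ per coordinate. In high dimension, such a codebook can also correct Gaussian noise of any variance below $D$. If each learner centers the next corpus on a codeword, then the rounding error is paid once and each later noise term is removed. This needs only $D>\max_{g\ge2}v_g$.

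\paragraph{Why the largest error remains.} Everything known later about the real data passes through corpus $g$. The average of that corpus stays near $h$, so the learners cannot amplify their signal, and it carries fresh noise of variance $v_g$. An entropy inequality then bounds the resolution with which $X_1$ can be recovered.

\paragraph{Proof architecture.} A general blind rule need not have the form (\ref{eq:gauss}). It may use any symmetric statistic, and such statistics are correlated across generations. Appendix \ref{app:limit} shows that permutation invariance nevertheless forces a family of conditional densities in every subsequential limit. Appendix \ref{app:lower} derives the entropy inequality from those densities. Appendix \ref{app:upper} constructs the rules, and Appendix \ref{app:two} proves Theorem \ref{thm:two}.

\section{Discussion}

The factors $\pi^2/6$ and $G$ come from refitting an asymptotically linear estimator. In large smooth models, the loss forced by not knowing which data are real is smaller: $5/4$ under \textit{augment}, and $2$ under \textit{discard} over subexponential horizons.

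These are statements about statistical possibility. Our codebooks are exponentially large, and we do not claim efficient algorithms. The exact constants require $n\to\infty$ and then $d\to\infty$, and we do not determine the optimum in fixed dimension. If the first generation is also counted, we locate the best high-dimensional \textit{augment} constant only between $5/4$ and $4/3$. Like \citet{dey}, we assume a well-specified model, one chain of learners and no fresh real data. Several learners writing to the same corpus would be a natural next case.

\appendix

\section{The limit experiment}\label{app:limit}

By an affine change of parameter, take $\theta_0=0$ and $\gI=I_d$. Let $\sP_n^\refer$ be the law under which all data points are independent draws from $P_0$, independent of $\xi$. Regard $\hth_g$ as a function of the data and the seed, and set
\[
\Delta_{n,g}=n^{-1/2}\sum_{z\in\gD_g}s(z),\qquad U_{n,g}=\sqrt n\,\hth_g .
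\]
We use three classical facts.
\begin{enumerate}
\item[(F1)] \citep[Theorem 7.2]{vdv} If $u_n\to u$, the log-likelihood ratio of $P_{u_n/\sqrt n}$ to $P_0$ on batch $g$ is $u^\top\Delta_{n,g}-b_g|u|^2/2+o_p(1)$ under $\sP_n^\refer$.
\item[(F2)] \citep[Lemma 6.4, Theorem 6.6]{vdv} Suppose $(Y_n,d\sQ_n/d\sP_n)$ converges in law under $\sP_n$ to $(Y,L)$, with $L>0$ and $\E L=1$. Then $\sP_n$ and $\sQ_n$ are mutually contiguous, and under $\sQ_n$ the law of $Y_n$ converges to that of $Y$ reweighted by $L$.
\item[(F3)] \citep[with the Cram\'er--Wold device]{hajek} Let $s_1,\dots,s_N$ be iid with a fixed law having identity covariance. Let $J$ be a uniform $k$-subset of the indices, with $k/N\to\alpha\in(0,1)$. Given the $s_i$, the law of $N^{-1/2}(\sum_{i\in J}s_i-\frac kN\sum_{i\le N}s_i)$ converges weakly, in probability, to $\gN(0,\alpha(1-\alpha)I_d)$.
\end{enumerate}

For variables $(\Delta_j,U_j)_{1\le j\le G}$, define $S_g$ as in Section \ref{sec:idea}, and put
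\[
H_j=(\Delta_i,U_i)_{1\le i<j},\qquad V_g=\big(S_g,U_g,(\Delta_i,U_i)_{g<i\le G}\big),
\]
\begin{equation}\label{eq:L}
L_h=\prod_{j=1}^G\frac{\varphi_{b_j}(\Delta_j-b_jU_{j-1})}{\varphi_{b_j}(\Delta_j)},\qquad U_0=h .
\end{equation}

\begin{lemma}\label{lem:limit}
If a blind workflow has $R_1,\dots,R_G<\infty$, there is a law $\sP$ for $(\Delta_j,U_j)_{1\le j\le G}$ with the following properties.
\begin{enumerate}
\item[(i)] $\Delta_j\sim\gN(0,b_jI_d)$ is independent of $H_j$.
\item[(ii)] For $j<g\le G$, $\Delta_j$ has a positive conditional density $\beta_{g,j}$ given $(H_j,V_g)$, and
\[
\varphi_{m_g}(S_g)\prod_{j<g}\beta_{g,j}(\Delta_j)=\prod_{j\le g}\varphi_{b_j}(\Delta_j).
\]
\item[(iii)] For every $h$, the probability law $d\sQ_h=L_h\,d\sP$ satisfies $\E_{\sQ_h}|U_j-h|^2\le dR_j$ for all $1\le j\le G$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show by induction that each $U_{n,g}$ is tight under $\sP_n^\refer$. Suppose this is known for indices below $g$. By (F1), the remainder in the likelihood expansion tends to zero in probability uniformly over bounded $u$. For $j\le g$, the variable $U_{n,j-1}$ is tight and independent of batch $j$, so we may substitute it for $u$; here $U_{n,0}=h$.

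Thus every subsequence has a further subsequence along which the likelihood ratio of the actual law of $(\xi,\gD_1,\dots,\gD_g)$ converges to the product of the first $g$ factors of (\ref{eq:L}). In the limit, (i) holds by independence and the central limit theorem. The product is therefore positive and has mean one, and (F2) gives mutual contiguity. Since $R_g<\infty$, the sequence $U_{n,g}$ is tight under the actual law with $h=0$. By contiguity it is tight under $\sP_n^\refer$.

Now fix a subsequence along which $(\Delta_{n,j},U_{n,j})_{j\le G}$ converges under $\sP_n^\refer$, and call the limit $\sP$. It satisfies (i). By (F2), for every $h$ the actual law converges along this subsequence to $\sQ_h$. Passing to the limit in the truncated loss and letting $\tau\to\infty$ gives (iii).

For (ii) under \textit{discard}, batch $j$ is independent under $\sP_n^\refer$ of the seed and the other batches, which determine $(H_j,V_g)$. So $\beta_{g,j}=\varphi_{b_j}$, and the identity is immediate.

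Under \textit{augment}, put $T_j=\sum_{i=j}^g\Delta_i$ and $t_j=\sum_{i=j}^gb_i$. Randomly permuting the points of batches $j,\dots,g$ preserves $\sP_n^\refer$. By blindness, it leaves the finite-sample version of $(H_j,V_g)$ unchanged. By (F3), under $\sP$ the vector $\Delta_j-(b_j/t_j)T_j$ is $\gN(0,(b_jt_{j+1}/t_j)I_d)$ and independent of $(H_j,V_g)$. Since $T_j=S_g-\sum_{i<j}\Delta_i$ is a function of $(H_j,V_g)$,
\[
\beta_{g,j}(x)=\frac{\varphi_{b_j}(x)\,\varphi_{t_{j+1}}(T_j-x)}{\varphi_{t_j}(T_j)} .
\]
The product over $j<g$ telescopes, which gives the identity.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $f_g$ be measurable, with $f_g(\cdot,\xi)$ continuous Lebesgue-almost everywhere for almost every $\xi$. Define
\[
\hth_g=n^{-1/2}f_g\big(\sqrt n\,\tilde\theta(\gZ_g),\xi\big),
\]
using $\tilde\theta(\gZ_g)$ instead if this point is outside $\Theta$. This workflow is blind, and $R_g=\sup_h\E|U_g-h|^2/d$, computed in the recursion (\ref{eq:gauss}).
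\end{lemma}

\begin{proof}
Condition on $\xi$. By Assumption 2 and the continuous mapping theorem, $(\Delta_{n,j},U_{n,j})_{j\le g}$ converges under $\sP_n^\refer$ to a limit with independent Gaussian $\Delta_j$ and $U_j=f_j(S_j/m_j,\xi)$. The fallback is used with probability tending to zero, because $0$ is interior to $\Theta$. As in the previous proof, the actual law converges to this limit reweighted by $L_h$. That is the law of (\ref{eq:gauss}). Integrate the truncated loss over $\xi$ by dominated convergence, and let $\tau\to\infty$.
\end{proof}

Taking $f_g(x,\xi)=x$ gives (\ref{eq:sum}). For every rule below, the joint law of the maps $x\mapsto f_g(x+y,\xi)-y$ does not depend on $y$. The choice of origin is therefore immaterial, and the rules need not know $\theta_0$.

\section{Lower bounds}\label{app:lower}

Fix a blind workflow. We may assume $R_1,\dots,R_G<\infty$. Take $\sP$ from Lemma \ref{lem:limit}, let $\sigma>0$, and put $\kappa=\sigma^2/(1+\sigma^2)$.

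\subsection{An entropy inequality}

Let each of $q_2,\dots,q_G$ be a Gaussian density or the uniform density on a ball. Write $N(q)=(2\pi e)^{-1}\exp(-\frac2d\int q\log q)$ for the entropy power. Define $d\sQ^q=L^q\,d\sP$, where
\[
L^q=\frac{\varphi_{1+\sigma^2}(\Delta_1)\prod_{j=2}^Gq_j(\epsilon_j)}{\prod_{j=1}^G\varphi_{b_j}(\Delta_j)},
\qquad \epsilon_j=\Delta_j-b_jU_{j-1}.
\]
By Lemma \ref{lem:limit}(i), $\sQ^q$ is a probability law under which $\Delta_1$ has density $\varphi_{1+\sigma^2}$ and $\epsilon_j$ has density $q_j$.

\begin{lemma}\label{lem:entropy}
For $2\le g\le G$, if both expectations below are finite, then
\[
\frac{\E_{\sQ^q}|S_g|^2}{d}\cdot\frac{\E_{\sQ^q}|\Delta_1-U_G/\kappa|^2}{d}\ \ge\ (1+\sigma^2)\,N(q_g).
\]
\end{lemma}

\begin{proof}
Let $a$ and $c$ be any numbers strictly larger than the two factors on the left. Put
\[
F=\frac{\varphi_a(S_g)}{\varphi_{m_g}(S_g)}\cdot
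\prod_{j>g}\frac{q_j(\epsilon_j)}{\varphi_{b_j}(\Delta_j)}\cdot
\frac{\varphi_c(\Delta_1-U_G/\kappa)}{\beta_{g,1}(\Delta_1)}\cdot
\prod_{1<j<g}\frac{q_j(\epsilon_j)}{\beta_{g,j}(\Delta_j)} .
\]
We claim that $\E_\sP F=1$. Condition on $(H_j,V_g)$ for $j=g-1,\dots,1$ in turn. At step $j$, the factor with denominator $\beta_{g,j}$ has conditional mean one, and the other remaining factors are measurable. Only the first two groups of factors survive. Next condition on $H_j$ for $j=G,\dots,g+1$, which removes the second group by Lemma \ref{lem:limit}(i). The remaining factor has mean one because $S_g$ has density $\varphi_{m_g}$.

By Lemma \ref{lem:limit}(ii), on $\{L^q>0\}$,
\[
\frac F{L^q}=\frac{\varphi_a(S_g)\,\varphi_c(\Delta_1-U_G/\kappa)}{\varphi_{1+\sigma^2}(\Delta_1)\,q_g(\epsilon_g)} .
\]
Since $\E_{\sQ^q}(F/L^q)\le\E_\sP F=1$, Jensen's inequality gives
\[
0\ge\E_{\sQ^q}\log\frac F{L^q}\ge\frac d2\log\frac{(1+\sigma^2)N(q_g)}{ac}.
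\]
Let $a$ and $c$ decrease to the two factors.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

Draw $h\sim\gN(0,\sigma^2I_d)$ and then the other variables from $\sQ_h$. Their marginal law is $\sQ^q$ with $q_j=\varphi_{b_j}$. Only the first factor of (\ref{eq:L}) involves $h$. Hence, given all the other variables, $h\sim\gN(\kappa\Delta_1,\kappa I_d)$. By Lemma \ref{lem:limit}(iii),
\begin{equation}\label{eq:bayes}
R_G\ge\frac{\E|U_G-h|^2}d=\kappa+\kappa^2\,\frac{\E|\Delta_1-U_G/\kappa|^2}{d}.
\end{equation}
Also, with $R_0=0$,
\begin{equation}\label{eq:near}
\|\Delta_j-b_jh\|_2\le\sqrt d\,\big(b_j\sqrt{R_{j-1}}+\sqrt{b_j}\big).
\end{equation}
So $\E|S_g|^2/d\le(m_g\sigma+C)^2$ with $C$ independent of $\sigma$. Since $N(\varphi_{b_g})=b_g$, Lemma \ref{lem:entropy} and (\ref{eq:bayes}) give
\[
R_G\ge\kappa+\kappa^2\frac{(1+\sigma^2)\,b_g}{(m_g\sigma+C)^2}.
\]
As $\sigma\to\infty$, the right side tends to $1+v_g$. \qed

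\subsection{The lower bounds in Theorem \ref{thm:dis}}

The first $d$ coordinates of a uniform point on the unit sphere of $\R^{d+2}$ are uniform in $\gB(1)$. Hence $\varphi_1$ is the mixture of the uniform densities on $\gB(r)$ with $r^2\sim\chi^2_{d+2}$. The marginal law in the preceding proof is therefore a mixture of laws $\sQ^q$ in which $q_j$ is uniform on $\gB(r_j)$, with $r_2,\dots,r_G$ independent copies of $r$. For these densities,
\[
N(q_j)=\gamma_dr_j^2,\qquad\gamma_d=\frac1{2e\,\Gamma(1+d/2)^{2/d}},
\]
and $d\gamma_d\to1$ by Stirling's formula.

For each value of the radii, apply Lemma \ref{lem:entropy} at the index $g$ with the largest radius, and bound $|S_g|=|\Delta_g|$ by $\max_j|\Delta_j|$. Take square roots, average over the radii, and use the Cauchy--Schwarz inequality. This yields
\[
\frac{\E\max_j|\Delta_j|^2}d\cdot\frac{\E|\Delta_1-U_G/\kappa|^2}d\ge(1+\sigma^2)\,\gamma_d\Big(\E\max_jr_j\Big)^2 .
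\]
By (\ref{eq:near}), the first factor is at most $(\sigma+C)^2$ with $C$ independent of $\sigma$. Using (\ref{eq:bayes}) and letting $\sigma\to\infty$,
\begin{equation}\label{eq:maxr}
R_G^*\ge1+\gamma_d\Big(\E\max_{2\le j\le G}r_j\Big)^2 .
\end{equation}

Each $r_j$ stochastically dominates the absolute value of a standard normal variable, so $\E\max_jr_j\ge c\sqrt{\log G}$. Since $\inf_dd\gamma_d>0$, this proves the lower bound in (a).

In (b), the case $D_0=1$ follows from Theorem \ref{thm:main}(a). Otherwise fix $1<D<D_0$. Cram\'er's theorem gives $\Pr(r^2\ge dD)=e^{-d(\Lambda(D)+o(1))}$. Since $\Lambda(D)<\Lambda(D_0)$, we have $\max_jr_j^2\ge dD$ with probability tending to one. Thus (\ref{eq:maxr}) gives $\liminf R_G^*\ge1+D$. Let $D\uparrow D_0$. \qed

\section{Upper bounds}\label{app:upper}

By Lemma \ref{lem:transfer}, it suffices to work in the recursion (\ref{eq:gauss}).

\subsection{The codebook}

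Fix $D>0$ and let $d$ be large. Let $M=\lceil d^d/\vol\gB(\sqrt{dD})\rceil$. The seed consists of independent uniform points $t,a\in[0,d)^d$, and the codebook is
\[
\gC=\{t+ka+dz:\ 1\le k\le M,\ z\in\mathbb Z^d\}.
\]
Let $\Pi(x)$ be the codeword nearest to $x$, with ties broken lexicographically. The expected number of codewords in a ball of radius $r$ is
\[
\mu(r)=Md^{-d}\vol\gB(r),\qquad\text{so}\qquad 1\le\frac{\mu(r)}{(r^2/dD)^{d/2}}\le2 .
\]
Call $y\in\R^d$ \textit{unsafe} if some nonzero vector $ja+dz$, with $|j|<M$ and $z\in\mathbb Z^d$, lies within distance $|y|$ of $y$. All differences of codewords have this form. So for every $c\in\gC$,
\begin{equation}\label{eq:jump}
|\Pi(c+y)-c|\le2|y|\,\mathbf 1\{y\text{ unsafe}\}.
\end{equation}

\begin{lemma}\label{lem:code}
Put $c_1=\Pi(X_1)$ and $e=X_1-c_1$, where $X_1=h+W_1$.
\begin{enumerate}
\item[(i)] The pair $(a,e)$ is independent of $(W_g)_{g\ge1}$, and its law does not depend on $h$. Given $a$, the vector $e$ has a density bounded by $Md^{-d}$.
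\item[(ii)] $\Pr(|e|>r)\le1/\mu(r)$ for $r<d/2$, and $\|e\|_4^2\le(D+o(1))d$.
\item[(iii)] For each fixed $y$, $\Pr(y\text{ unsafe})\le4\min\{1,|y|^2/(dD)\}^{d/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $a$, the law of $\gC$ is translation invariant. So the conditional law of $e$ given $(a,X_1)$ does not depend on $X_1$. The event $e\in A$ requires a codeword in $X_1-A$, and the expected number of these is at most $Md^{-d}\vol A$. This proves (i).

On the torus $\R^d/d\mathbb Z^d$, the point $ja$ is uniform for every integer $j\ne0$. The points $t+ka$ are therefore uniform and pairwise independent. The number of them in a fixed ball of radius $r<d/2$ has mean $\mu(r)$ and variance at most $\mu(r)$. Chebyshev's inequality gives the tail bound. Since $|e|\le d^{3/2}$ always, for each $\delta>0$ and large $d$,
\[
\E|e|^4\le\big((1+\delta)dD\big)^2+d^6(1+\delta)^{-d/2}.
\]
This proves (ii).

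In (iii) we may assume $|y|^2<dD$. Then $|y|<d/2$, so $j=0$ does not contribute. A union bound over the other $j$ gives at most $2\mu(|y|)$.
\end{proof}

By (i) and (ii), for every fixed $\lambda$,
\begin{equation}\label{eq:first}
\E|X_1-\lambda e-h|^2=d+\lambda^2\E|e|^2\le(1+\lambda^2D+o(1))\,d .
\end{equation}
The case $\lambda=1$ bounds the risk of $c_1$.

\subsection{Proof of Theorem \ref{thm:main}(b)}

Fix $D>\max_{2\le g\le G}v_g$ and put $c_g=\Pi(X_g)$. Under \textit{discard}, release $U_g=c_g$. Under \textit{augment}, release
\[
U_g=c_g+\frac{m_g}{b_{g+1}}(c_g-X_g)\quad(g<G),\qquad U_G=c_G .
\]
In both cases (\ref{eq:gauss}) gives $X_{g+1}=c_g+\sqrt{v_{g+1}}W_{g+1}$ for $g<G$. All risks are finite, because $|U_g-X_g|$ is bounded.

For $g\ge2$ we have $v_g|W_g|^2/(dD)\to v_g/D<1$ in probability. By Lemma \ref{lem:code}(iii), the probability that $\sqrt{v_g}W_g$ is unsafe tends to zero. By (\ref{eq:jump}) and the Cauchy--Schwarz inequality,
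\[
\|c_G-c_1\|_2\le2\sum_{g=2}^G\sqrt{v_g}\,\|W_g\|_4\Pr(\sqrt{v_g}W_g\text{ unsafe})^{1/4}=o(\sqrt d).
\]
With (\ref{eq:first}), this gives $R_G\le1+D+o(1)$. Let $D$ decrease to $\max_{2\le g\le G}v_g$. \qed

\subsection{Proof of Theorem \ref{thm:aug}(a) and (b)}

Take $\lambda=2$ and $D>1/4$ for (a), or $\lambda=1$ and $D>1/3$ for (b). Release $U_1=X_1-\lambda e$, and $U_g=\Pi(X_g)$ for $g\ge2$. By (\ref{eq:first}), $R_1\le1+\lambda^2D+o(1)$. Below, $C$ does not depend on $d$, $g$ or $G$, once $d$ is large.

\paragraph{The codeword survives forever with high probability.} Put $Y_g=(2-\lambda)e+W_2+\dots+W_g$ for $g\ge2$. As long as $U_2=\dots=U_{g-1}=c_1$, we have $X_g=c_1+Y_g/g$. Let $\mathcal E$ be the event that $Y_g/g$ is unsafe for some $g\ge2$. Outside $\mathcal E$, $U_g=c_1$ for all $g\ge2$.

Fix $k>1$ and choose $r$ with $\mu(r)=k$, so that $r^2/d\to D$. Let $e'$ be uniform on $\gB(r)$ and independent of everything else, and define $Y_g'$ with $e'$ in place of $e$. On $\gB(r)$, the density of $e$ given $a$ is at most $k$ times that of $e'$. Lemma \ref{lem:code} therefore gives
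\[
\Pr(\mathcal E)\le\frac1k+4k\sum_{g\ge2}\E\min\{1,\zeta_g\}^{d/2},\qquad\zeta_g=\frac{|Y_g'|^2}{g^2dD}.
\]
For each $g$, in probability,
\[
\zeta_g\to\frac{(2-\lambda)^2D+g-1}{g^2D}.
\]
This limit is below one. For $\lambda=2$ this is because $(g-1)/g^2\le1/4<D$, and for $\lambda=1$ it is because $1/(g+1)\le1/3<D$. So each summand tends to zero. For $d\ge4$ the summand is at most $\E\zeta_g^2\le C/g^2$, and dominated convergence shows that the sum tends to zero. As $k$ is arbitrary, $\Pr(\mathcal E)\to0$.

\paragraph{A moment bound uniform in $G$.} For $g\ge2$ let $K_g=g(X_g-U_g)$. Since $U_{g+1}$ is at least as close to $X_{g+1}$ as the codeword $U_g$ is,
\[
|K_{g+1}|\le|S_{g+1}-(g+1)U_g|=|K_g+W_{g+1}|.
\]
Likewise $|K_2|\le|Y_2|$. For fixed $x$,
\[
\E|x+W_1|^2=|x|^2+d,\qquad\E|x+W_1|^4=|x|^4+(2d+4)|x|^2+d^2+2d .
\]
By induction, $\E|K_g|^2\le Cdg$, and then $\E|K_g|^4\le Cd^2g^2$. Summing the increments of $X_g$ gives, for $G\ge2$,
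\[
U_G-h=(c_1-h)+\frac{Y_2}2+\sum_{g=3}^G\frac{W_g}g-\sum_{g=2}^{G-1}\frac{K_g}{g(g+1)}-\frac{K_G}G .
\]
The first sum is Gaussian with variance below one per coordinate. The second has $L^4$ norm at most $C\sqrt d\sum_gg^{-3/2}$. Hence $\sup_{G\ge2}\|U_G-h\|_4\le C\sqrt d$, and
\[
\sup_{G\ge2}\E|U_G-h|^2\le\E|c_1-h|^2+Cd\Pr(\mathcal E)^{1/2}\le(1+D+o(1))\,d .
\]
Finally, let $D$ decrease to $1/4$ or $1/3$ sufficiently slowly as $d\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:aug}(c)}

By acting on each coordinate separately, we may take $d=1$. Let the seed $\phi$ be uniform on $[0,2\pi)$. Fix a large integer $k$, and put $J=\{k,k+1,k+2,k+3\}$ and $\omega=\sqrt2\,k$. For small $\delta>0$, release
\[
U_g=X_g+(g+1)\,\delta\sin(\omega X_g+\phi)\,\mathbf 1\{g\in J\}.
\]
Then $X_{g+1}=X_g+\delta\sin(\omega X_g+\phi)\mathbf 1\{g\in J\}+W_{g+1}/(g+1)$. Let $B_g=\sum_{l\le g}W_l/l$ and $\Phi_g=\omega(h+B_g)+\phi$. Taylor expansion, with all sums over indices in $J$, gives
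\[
X_{k+4}-h=B_{k+4}+\delta\sum_j\sin\Phi_j+\delta^2\omega\sum_{i<j}\sin\Phi_i\cos\Phi_j+O(\delta^3).
\]
The constant in the remainder is deterministic and depends only on $k$.

Put $t_{ij}=\omega^2\sum_{i<l\le j}l^{-2}$. Averaging first over $\phi$ and then over the Gaussian increments, we find $\E[B_{k+4}\sin\Phi_j]=0$ and $\E\sin^2\Phi_j=1/2$. For $i<j$ we find
\[
\E[\sin\Phi_i\sin\Phi_j]=\tfrac12e^{-t_{ij}/2},\qquad
\omega\,\E[B_{k+4}\sin\Phi_i\cos\Phi_j]=-\tfrac12t_{ij}e^{-t_{ij}/2}.
\]
Consequently
\[
\E(X_{k+4}-h)^2=\sum_{l\le k+4}l^{-2}+\delta^2\Big(2+\sum_{i<j}(1-t_{ij})e^{-t_{ij}/2}\Big)+O(\delta^3).
\]
As $k\to\infty$, $t_{ij}\to2(j-i)$, so the coefficient of $\delta^2$ tends to
\[
2-3e^{-1}-6e^{-2}-5e^{-3}<-0.16 .
\]
Fix $k$ with coefficient below $-0.15$. Each generation $l>k+4$ adds exactly $l^{-2}$ to the risk. For small $\delta$ we thus have $R_G\le\pi^2/6-\delta^2/10$ for all $G\ge k+4$. For $G\le k+3$, $R_G\le\sum_{l\le k+3}l^{-2}+O(\delta)$, which is also below $\pi^2/6$ for small $\delta$. \qed

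\subsection{The upper bounds in Theorem \ref{thm:dis}}

In both parts, each learner releases the nearest codeword. We use the fact that, for iid nonnegative variables $Y_g$,
\begin{equation}\label{eq:iid}
\E\Big(\sum_{g=2}^GY_g\Big)^2\le G\,\E Y_2^2+(G\,\E Y_2)^2 .
\end{equation}

\paragraph{Part (a).} Since $\E e^{|W_1|^2/4}=2^{d/2}$, there is an absolute constant $C_0$ such that $r=C_0\sqrt{d+\log G}$ satisfies $G\,\E[|W_1|^p\mathbf 1\{|W_1|\ge r\}]\le1$ for $p=1,2$. Take a maximal $2r$-separated subset of the torus $\R^d/4r\mathbb Z^d$, lift it to $\R^d$, and shift it uniformly. Every point is within $2r$ of this codebook, and noise of norm below $r$ is removed by rounding. Hence
\[
|U_G-U_1|\le2\sum_{g=2}^G|W_g|\mathbf 1\{|W_g|\ge r\}.
\]
By (\ref{eq:iid}), $\|U_G-h\|_2\le\sqrt d+2r+2\sqrt2$, which is the required bound.

\paragraph{Part (b).} Use $\gC$ with $D\in(D_0,2)$, and let $p(a)$ be the probability, given $a$, that $W_2$ is unsafe. For $x\ge0$ we have $\min\{1,x\}\le x^{D-1}\le e^{(D-1)(x-1)}$. So Lemma \ref{lem:code}(iii) gives
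\[
\E\,p(a)\le4e^{-d(D-1)/2}\,\E\exp\Big(\frac{D-1}{2D}|W_2|^2\Big)=4e^{-d\Lambda(D)}.
\]
Choose $\beta$ strictly between $\Lambda(D_0)$ and $\Lambda(D)$, and condition the seed on the event $\{p(a)\le e^{-d\beta}\}$. This event depends only on $a$ and has probability tending to one, so (\ref{eq:first}) still holds.

Given $a$, the variables $Y_g=|W_g|\mathbf 1\{W_g\text{ unsafe}\}$ are iid. For $i=1,2$,
\[
G\,\E[Y_2^i\mid a]\le G\Big(d^ie^{-d\beta}+\E\big[|W_2|^i\mathbf 1\{|W_2|>d\}\big]\Big)\to0,
\]
because $G=e^{d(\Lambda(D_0)+o(1))}$ and the last expectation is at most $e^{-cd^2}$ for large $d$. By (\ref{eq:jump}) and (\ref{eq:iid}), $\|U_G-c_1\|_2\to0$. Hence $R_G\le1+D+o(1)$. Let $D\downarrow D_0$. \qed

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

\subsection{The factor 2 is achievable}

Take finitely many parameters $\theta_1,\dots,\theta_k$, with densities $p_j$ relative to $\sum_jP_{\theta_j}$, and a prior $\nu$ on them. The \textit{$\nu$-workflow} draws $\hth_g=\theta_j$ with probability proportional to $\nu_j\prod_{z\in\gZ_g}p_j(z)$, using fresh randomness at each generation. If all these weights vanish, it returns $\theta_1$. This workflow is blind.

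\begin{lemma}\label{lem:invariant}
For every real batch and all batch sizes, the conditional law of $\hth_G$ given $\gD_1$ does not depend on $G$.
\end{lemma}

\begin{proof}
Fix $\gD_1$. If the weights vanish on $\gD_1$, they vanish on every later corpus, and the claim is trivial. Otherwise, consider an auxiliary experiment in which $\vartheta$ is drawn once from the posterior given $\gD_1$, and all later batches are drawn from $P_\vartheta$. We show that $(\hth_g,\gD_2,\dots,\gD_g)$ has the law of $(\vartheta,\gD_2,\dots,\gD_g)$ in that experiment.

This holds for $g=1$. If it holds for $g$, then $(\hth_g,\gD_2,\dots,\gD_{g+1})$ also has the auxiliary law, because $\gD_{g+1}$ is drawn from $P_{\hth_g}$. By Bayes' rule, the conditional law of $\hth_g$ given these batches is the posterior given $\gZ_{g+1}$. The next model $\hth_{g+1}$ has this same conditional law, which completes the induction.
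\end{proof}

Total boundedness implies $\ell\le\bar\ell$ for some finite $\bar\ell$. Split $\Theta$ into finitely many $\delta$-cells, and ignore the cells on which $r\equiv\infty$. In each remaining cell, pick $\theta_j$ whose risk $r(\theta_j)$ is within $\delta$ of the infimum over the cell. For the $\nu$-workflow define
\[
x_j(\nu)=\E_{\theta_j}\ell(\theta_j,\hth_1)-2r(\theta_j).
\]

We claim that $\sum_j\nu_jx_j(\nu)\le0$. If $\theta\sim\nu$, then $\theta$ and $\hth_1$ are iid given $\gD_1$. Let $A$ be the reference estimate. For metric loss,
\[
\E\,\ell(\theta,\hth_1)\le\E\,\ell(\theta,A)+\E\,\ell(\hth_1,A)=2\,\E\,\ell(\theta,A).
\]
For quadratic loss, $\E\,\ell(\theta,\hth_1)$ is twice the expected posterior variance of $\psi(\theta)$, which is at most $2\,\E\|\psi(\theta)-A\|^2$. This proves the claim.

The closed convex hull of the vectors $x(\nu)$ is compact. If it missed the nonpositive orthant, strict separation would give a probability vector $w$ with $w^\top x(\nu)>0$ for all $\nu$. Taking $\nu=w$ contradicts the claim. So some finite mixture of the $x(\nu)$ has every coordinate at most $\delta$. Let the seed select $\nu$ from this mixture once, and run the $\nu$-workflow.

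Let $\theta$ lie in the cell of $\theta_j$. The laws of the real batch under $\theta$ and $\theta_j$ differ by at most $n\delta$ in total variation. Also $|\ell(\theta,\cdot)-\ell(\theta_j,\cdot)|\le\delta+2\sqrt{\delta\bar\ell}$. By Lemma \ref{lem:invariant}, for every $G$,
\[
\E_\theta\,\ell(\theta,\hth_G)=\E_\theta\,\ell(\theta,\hth_1)\le2r(\theta)+4\delta+2\sqrt{\delta\bar\ell}+n\delta\bar\ell .
\]
Choosing $\delta$ small proves (a). \qed

\subsection{The factor 2 is necessary}

Let $k$ be large and $n=2k$. The parameters are pairs $(f,a)$ with $f\in\mathbb F_2^k$ and $a\in\{0,1,\dots,k\}$. An observation is $(x,y)$, where $x$ is uniform on $\mathbb F_2^k$ and
\[
y=f^\top x+\mathbf 1\{a=0\}\pmod 2 .
\]
Let $u_0=0$ and let $u_1,\dots,u_k$ be the standard basis of $\R^k$. The loss is
\[
\ell\big((f,a),(f',a')\big)=k\,\mathbf 1\{f\ne f'\}+|u_a-u_{a'}|^2 .
\]
Both terms are squared Euclidean distances, so $\ell$ is quadratic. The second term equals the $\ell_1$ distance between $u_a$ and $u_{a'}$, so $\ell$ is also a metric.

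The reference estimator finds an affine function that agrees with the real data, and returns $(\hat f,0)$, where $\hat f$ is its linear part. A wrong affine function agrees with all the data with probability at most $2^{-n}$. There are fewer than $2^{k+1}$ of them, so $r(\theta)\le1+k2^{1-k}$.

Now take any blind workflow. Let $f$ be uniform, and independently let $a$ be uniform on $\{1,\dots,k\}$. Put $p=\Pr(\hth_1=(f,0))$. The index $a$ is independent of $(f,\hth_1)$. Any output other than $(f,0)$ and $(f,a)$ has loss at least $2$. Therefore
\begin{equation}\label{eq:gen1}
\E\,\ell(\theta,\hth_1)\ge2(1-p)(1-1/k).
\end{equation}

Consider a modified experiment in which the second batch is always drawn from $P_{(f,0)}$. Shuffle its corpus, which does not affect a blind rule. The $2n$ vectors $x_i$ are then independent and uniform. The residuals $y_i-f^\top x_i$ form an independent uniform string with exactly $n$ ones. Since $\binom{2n}n\ge4^n/(2n+1)$, the law of the corpus given $f$ is at most $2n+1$ times the uniform law. Under the uniform law, any rule guesses $f$ with probability $2^{-k}$. So in the modified experiment, $\hth_2$ has the correct $f$ with probability at most $(2n+1)2^{-k}$.

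The two experiments can be coupled to agree on the event $\{\hth_1=(f,0)\}$. Hence
\begin{equation}\label{eq:gen2}
\E\,\ell(\theta,\hth_2)\ge k\big(p-(4k+1)2^{-k}\big).
\end{equation}
For $k$ large, (\ref{eq:gen1}) is at least $2-\varepsilon$ if $p\le\varepsilon/4$, and (\ref{eq:gen2}) is at least $1/\varepsilon$ otherwise. This proves (b). \qed

\medskip
The example can be made identifiable by letting each observation reveal $\theta$ with probability $2^{-k}$. This changes the two lower bounds by at most $2n(k+2)2^{-k}$.

\end{document}
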